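# Sharp Time Generalization for the Schrödinger Equation: Adaptive Queries, Minimax Rates, and Prediction Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far in time a learned Schrödinger propagator can be extrapolated. A learner makes $n$ queries to an $\varepsilon$-accurate one-step solver and must then predict $q$ steps ahead, uniformly over trajectories that stay bounded in $H^s(\mathbb T^d)$. For $2s>d$, Patel, Subedi and Tewari obtained an error of order $q\varepsilon+q\,n^{-s/d}$. We prove that the minimax error over deterministic learners is, up to constants,
$$\min\bigl\{1,\;q\varepsilon+q^{\frac{s}{2s+d}}\,n^{-\frac sd}\bigr\}.$$
For an exact solver this holds for every $s>0$. The rate is attained by a linear estimator with adaptively chosen queries, whereas queries fixed in advance cannot improve on the factor $q^{1/2}$. Adaptivity therefore lengthens the prediction horizon from $n^{2s/d}$ to exactly the order $n^{1+2s/d}$. The lower bound holds for time-independent Hamiltonians with finite-rank potentials. If $\varepsilon>0$ and the mass is unrestricted, it also holds for smooth time-periodic scalar potentials.

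## 1 Introduction

Many quantum simulations evolve one system from many initial states over a long time. A learned surrogate spreads this cost. A solver is run on $n$ initial states up to a time $T$, and the fitted model then predicts new states at time $qT$. The value of such a model depends on how large $q$ can be.

Patel, Subedi and Tewari (2025) gave a guarantee of this kind. Let $F$ be the evolution operator over time $T$. They query the solver on $n$ Fourier modes and iterate the resulting linear estimator $\widehat F_n$. For an $\varepsilon$-accurate solver that preserves inner products, their Theorem 7 gives
$$\|\widehat F_n^{\,q}\psi-F^q\psi\|_{L^2}\lesssim\bigl(q\varepsilon\gamma_n+q\,n^{-s/d}\bigr)\max_{0\le j<q}\|F^j\psi\|_{H^s},\tag{1}$$
where $\gamma_n$ is bounded when $2s>d$. The constant does not depend on the Hamiltonian. They show that the case $q=1$ is tight for their own estimator and leave optimality among all surrogates open. They give no lower bound for $q>1$.

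In this work, we determine how far (1) can be improved by any choice of queries and any estimator.

(i) **(Upper Bound)** We construct an adaptive data collection strategy and a linear estimator that replace $q\,n^{-s/d}$ in (1) by $q^{s/(2s+d)}n^{-s/d}$. There are no logarithmic losses, and the solver need not preserve inner products.

(ii) **(Lower Bound)** We prove that no deterministic learner, linear or not, improves on $q\varepsilon+q^{s/(2s+d)}n^{-s/d}$.

(iii) **(Value of Adaptivity)** We show that the optimal factor for nonadaptive queries is $q^{1/2}$. With an exact solver, adaptivity thus multiplies the prediction horizon by a factor of order $n$, for all $s$ and $d$.

### 1.1 Related Works

The closest work is Patel et al. (2025), which builds on the active data collection of Subedi and Tewari (2025). In both, the queries are designed before any answer is seen. Rates for learning linear operators from random inputs are given by de Hoop et al. (2023) and Chen and Sanz-Alonso (2026). These concern one application of the operator. Our model of solver error is the bounded deterministic noise of information-based complexity; see Krieg et al. (2025).

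It is known from the quantum union bound that the errors of repeated projections add in squares (Gao, 2015; O'Donnell and Venkateswaran, 2021). Our nonadaptive upper bound is that argument with solver error added, and we include it for comparison. Our main point is that adaptive queries beat this square-root law by an amount that can be determined exactly.

Our lower bound uses a resisting oracle, as in Nemirovsky and Yudin (1983). Recent matrix–vector lower bounds treat low-rank approximation (Bakshi and Narayanan, 2023) and linear systems (Dereziński et al., 2026), and they also cover randomized algorithms. They involve no smoothness constraint, which is the source of the exponent here.

Several tools are borrowed. Damping high modes is the spectral viscosity of Tadmor (1989). Splitting a trajectory by temporal frequency recalls filter diagonalization (Wall and Neuhauser, 1995). The resolvent average in Lemma 7 is a discrete form of Kato (1966) smoothing. Lemma 9 follows the Lie-algebraic approach to quantum control, as in Waniewski (1977).

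## 2 Preliminaries

We write $\|\cdot\|$ for the norm of $L^2(\mathbb T^d)$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and set $(y\otimes x)u=\langle u,x\rangle y$. List the Fourier modes $\varphi_k(x)=e^{2\pi \mathrm i k\cdot x}$ as $e_1,e_2,\dots$ in order of nondecreasing $|k|_2$, and let $E_r=\operatorname{span}(e_1,\dots,e_r)$. Fix $s>0$ and put
$$a=\frac sd,\qquad \beta=\frac{a}{2a+1}=\frac{s}{2s+d},\qquad \gamma_n^2=\sum_{i\le n}i^{-2a}.$$
We use the norm $\|u\|_{H^s}^2=\sum_i i^{2a}|\langle u,e_i\rangle|^2$, which is equivalent to the usual one. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$ and $d$.

### 2.1 Time-Dependent Schrödinger Equation

Fix $T>0$, take $\hbar=1$, and consider $\mathrm i\partial_t\psi=(-\kappa\Delta+V(t))\psi$, where $1/(2\kappa)$ is the mass. If $V$ is constant or $T$-periodic in time, the evolution up to time $qT$ is $F^q$. We consider three classes of operators $F$.

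- $\mathcal U$ consists of all unitary operators on $L^2(\mathbb T^d)$.
- $\mathcal F_{\rm stat}$ consists of the propagators for a fixed $\kappa$ and a time-independent self-adjoint $V$ acting on finitely many Fourier modes. These potentials are smooth but nonlocal.
- $\mathcal F_{\rm per}$ consists of the propagators for any $\kappa>0$ and any real, smooth, $T$-periodic function $V(t,x)$.

### 2.2 Problem Formulation and Goal

A learner knows $s,n,q$ and $\varepsilon$. It deterministically chooses at most $n$ unit vectors as queries, each depending on the earlier answers. It then returns a map $\widehat G$, which may be nonlinear and makes no further solver calls. The learner is *nonadaptive* if its queries do not depend on the answers.

**Assumption 1.** The solver's answer to each query $z$ satisfies $\|\mathrm P(z)-Fz\|\le\varepsilon$.

Patel et al. (2025) impose this on Fourier modes, which are their queries. In keeping with (1), we define
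$$\operatorname{err}(\widehat G,F)=\sup_{\|\psi\|=1}\frac{\|\widehat G(\psi)-F^q\psi\|}{\max_{0\le j<q}\|F^j\psi\|_{H^s}}.$$
The minimax error $\mathcal R(\mathcal F)$ is the infimum over learners of the supremum of this quantity over $F\in\mathcal F$ and all admissible answers. Restricting to nonadaptive learners gives $\mathcal R^{\rm non}(\mathcal F)$. The zero map shows that both are at most $1$.

## 3 Data Collection Strategy and Estimator

The following heuristic guides the construction. Damping mode $i$ at rate $\delta^2i^{2a}/q$ changes a smooth trajectory by only $O(\delta)$ over $q$ steps. Suppose that the first $p$ modes have been queried. A wave that leaves them is damped within about $q\delta^{-2}p^{-2a}$ steps, so it need not be followed for longer. Only about $\delta^{-1/a}$ waves survive long enough to matter. Following each of them costs $O(p)$ queries in total when $\delta=q^\beta p^{-a}$.

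The difficulty is that these waves and their temporal frequencies are unknown. We locate them on successively longer time scales.

### 3.1 Data Collection

Fix an even integer $b\ge8$ with $b^{\beta/2}\ge600$. With $C_1$ the constant of Proposition 8 in Appendix A, set
$$p=\lfloor n/C_1\rfloor,\qquad \varepsilon_1=\varepsilon(\gamma_p+\sqrt n\,p^{-a}),\qquad \delta=q^\beta p^{-a}+4q\varepsilon_1 .$$
If $p=0$ or $\delta>1$, the learner returns the zero map. Otherwise, let $\Pi$ be the orthogonal projection onto $E_p$, let $Q=I-\Pi$, and define $\Lambda e_i=\min(i,p)^ae_i$.

Let $D$ be the span of the queries so far. To *query a vector* means to submit its normalized component orthogonal to $D$, if that component is nonzero. The answers define a known linear map $\widetilde F$ on $D$. The learner stops querying if it reaches $n$ queries.

Let $M$ be the largest integer with $4b^M\le q$, or $M=0$ if $q<4$. For $0\le m\le M$, put
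$$\tau_m=b^m,\qquad \delta_m=\delta(\tau_m/q)^{\beta/2},\qquad \Theta_m=\{\lambda\in\mathbb C:\lambda^{8b\tau_m}=1\}.$$
For a given level $m$ and $\lambda\in\Theta_m$, write $\tau=\tau_m$ and
$$W=(I+\delta_m^2\Lambda^2)^{1/2},\qquad \widetilde A=\tau(I-\bar\lambda\widetilde F),\qquad L=\widetilde A+W^2.$$
On the range of $Q$, the operator $W$ is the scalar $w=(1+\delta_m^2p^{2a})^{1/2}$. Put $g=w^2/\tau$. The following subroutine approximates $L^{-1}f$.

**Solve$(f,h)$.** Let $k=\lceil4h(1+1/g)\rceil$ and $y_0=0$. For $j=0,\dots,2k-1$:

1. Query $y_j$.
2. Find $x_j\in y_j+E_p$ with $\Pi(Lx_j-f)=0$.
3. Set $y_{j+1}=y_j-(\tau+w^2)^{-1}Q(Lx_j-f)$.

Return the average of $x_k,\dots,x_{2k-1}$.

Data are collected in rounds, and $D_m$ denotes the queried space after round $m$. Round $0$ queries $e_1,\dots,e_p$. Round $m\ge1$ does the following for each $\lambda\in\Theta_m$.

1. Put $\ell=\tau/2$ and $\omega_l=8^l(l!)^2$. Equip the tuples $\mathbf x=(x_0,\dots,x_\ell)\in D_{m-1}^{\ell+1}$ with the Hilbert norm
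$$|\mathbf x|^2=\sum_{l=0}^{\ell}\frac{\|\Lambda x_l\|^2}{\omega_l^2}+\sum_{l=0}^{\ell-1}\frac{\|W^{-1}(\widetilde Ax_l-x_{l+1})\|^2}{(b\,\delta_m\,\omega_{l+1})^2}.\tag{2}$$
2. Compute a singular value decomposition of the map $\mathbf x\mapsto x_0+x_1$ into $L^2$. This needs no new queries.
3. For each integer $h\ge1$ and each left singular vector $f$ with singular value in $(2^{h+5}\delta_{m-1},2^{h+6}\delta_{m-1}]$, run Solve$(f,h)$.

### 3.2 Estimator

Let $D$ be the final queried space. For $0\le j<q$, put
$$t_j=\min(j+1,q-j),\qquad \nu_j=\frac{\delta^2}{t_j}\Bigl(\frac{t_j}q\Bigr)^\beta,\qquad \Gamma_jf=\operatorname*{arg\,min}_{x\in D}\bigl\{\|x-f\|^2+\nu_j\|\Lambda x\|^2\bigr\}.$$
The estimator alternates these ridge projections with the learned step:
$$\widehat G=\widetilde F\,\Gamma_{q-1}\cdots\widetilde F\,\Gamma_1\,\widetilde F\,\Gamma_0.\tag{3}$$
Each $\Gamma_j$ is a linear contraction. Thus $\widehat G$ is linear, and it is non-expansive whenever the solver preserves inner products.

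## 4 Error Analysis and Convergence Rates

### 4.1 Upper Bound

**Theorem 2 (Upper Bound).** *Let $s>0$, $n,q\ge1$ and $\varepsilon\ge0$. Under Assumption 1, for every unitary $F$ and every $\psi$, the estimator of Section 3 satisfies*
$$\|\widehat G\psi-F^q\psi\|\lesssim\Bigl(q\varepsilon\gamma_n+q^{\frac{s}{2s+d}}n^{-\frac sd}\Bigr)\max_{0\le j<q}\|F^j\psi\|_{H^s}.$$

The exponent of $q$ in the second term is below $1/2$ for every $s$. The proof has two parts. Appendix A shows that $D$ approximates every smooth approximate eigenvector of $F$ on every time scale. Appendix B decomposes a smooth trajectory into such vectors and applies an energy estimate to (3).

### 4.2 Lower Bound

**Theorem 3 (Lower Bound).** *Let $s>0$ and $n,q\ge1$. Suppose that $\mathcal F=\mathcal F_{\rm stat}$ and $\varepsilon\ge0$, or that $\mathcal F=\mathcal F_{\rm per}$ and $\varepsilon>0$. Then*
$$\mathcal R(\mathcal F)\gtrsim\min\Bigl\{1,\;q\varepsilon+q^{\frac{s}{2s+d}}n^{-\frac sd}\Bigr\}.$$
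*This remains true if the solver's answers must preserve inner products exactly.*

In the hard instances, each of $n/k$ low modes leaks amplitude $q^{-1/2}$ per step into modes of index about $n$. When the leak returns, it shifts the phase of the low mode by $1/q$ or by $-1/q$ per step. The learner cannot follow every leak for much more than $k$ steps, so for some mode it cannot tell which sign occurs. The amplitude in transit adds about $n^a\sqrt{k/q}$ to the Sobolev norm. Balancing this against $(n/k)^a$ gives $k=q^{1/(2a+1)}$ and the stated rate. Appendix C makes this precise through a trace identity.

### 4.3 Nonadaptive Queries

**Theorem 4.** *For the classes in Theorem 3,*
$$\min\bigl\{1,\;q\varepsilon+q^{1/2}n^{-s/d}\bigr\}\lesssim\mathcal R^{\rm non}(\mathcal F)\le\mathcal R^{\rm non}(\mathcal U)\le6q\varepsilon\gamma_n+q^{1/2}n^{-s/d}.$$

For a solver that preserves inner products, the upper bound is attained by the estimator of Patel et al. (2025) on the modes $e_1,\dots,e_n$. When $2s>d$, their estimator is therefore optimal among nonadaptive methods, although (1) overstates its error. The proof is in Appendix D.

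## 5 Time Generalization

Since $\gamma_n\lesssim1$ when $2s>d$, Theorems 2–4 give the following.

**Corollary 5.** *Suppose that $2s>d$ or $\varepsilon=0$. For $\mathcal F=\mathcal U$ and for the classes in Theorem 3,*
$$\mathcal R(\mathcal F)\asymp\min\bigl\{1,\,q\varepsilon+q^{\frac s{2s+d}}n^{-\frac sd}\bigr\},\qquad \mathcal R^{\rm non}(\mathcal F)\asymp\min\bigl\{1,\,q\varepsilon+q^{\frac12}n^{-\frac sd}\bigr\}.$$

Define the *prediction horizon* as the largest $q$ for which the error is below a small fixed tolerance. The table lists the orders for an exact solver and large $n$. When $2s>d$, an inexact solver additionally caps each horizon at order $1/\varepsilon$.

| | Growth in $q$ | Queries for small error $\theta$ | Horizon |
|---|---|---|---|
| Guaranteed by (1) | $q$ | $\theta^{-d/s}q^{d/s}$ | $n^{s/d}$ |
| Optimal nonadaptive | $q^{1/2}$ | $\theta^{-d/s}q^{d/(2s)}$ | $n^{2s/d}$ |
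| Optimal adaptive | $q^{s/(2s+d)}$ | $\theta^{-d/s}q^{d/(2s+d)}$ | $n^{1+2s/d}$ |

For $H^2$ trajectories in two dimensions, the three horizons are $n$, $n^2$ and $n^3$.

## 6 Discussion

We have found the best guarantee of the form (1) that is uniform in the Hamiltonian, when $2s>d$ or the solver is exact. The lower bound concerns deterministic learners. It does not rule out better rates for time-independent scalar potentials, or for a fixed mass with a prior bound on the potential. The upper bound counts solver calls only, and its constants are far from practical.

When $2s\le d$, the solver terms in our bounds differ by the factor $\gamma_n$. Theorem 6 of Patel et al. (2025) would remove this factor from the one-step bound for uncorrelated solver errors, but it fails as stated, with the supremum inside the expectation. Take the solver errors to be $\pm\varepsilon\varphi_0$ with independent signs. Inserting the same signs into the test function of their Theorem 4 gives an error $\gtrsim\varepsilon\gamma_n$ for every outcome. We leave the sharp solver term for $2s\le d$ open.

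## Appendix A. Analysis of the Data Collection Strategy

**Absorbing the Solver Error.** Let $z_1,z_2,\dots$ be the orthonormal queries actually made. There are at most $n$ of them. Define $\mathcal Ez_i=\mathrm P(z_i)-Fz_i$, let $\mathcal E=0$ on their orthogonal complement, and extend $\widetilde F$ to $L^2$ as $F+\mathcal E$. Since $z_i=e_i$ for $i\le p$, Cauchy–Schwarz gives
$$\|\mathcal Eu\|\le\varepsilon\sum_i|\langle u,z_i\rangle|\le\varepsilon\gamma_p\|\Lambda u\|+\varepsilon\sqrt n\,\|Qu\|\le\varepsilon_1\|\Lambda u\|.\tag{4}$$

The actual run is an initial segment of the run with no query limit and exact oracle $\widetilde F$. We analyze the latter using only (4). Proposition 8 shows that it makes at most $C_1p\le n$ queries, so the two runs coincide.

By the choice of $\delta$, at every level
$$\delta_m\ge p^{-a},\qquad \tau\|\mathcal Eu\|\le\tfrac14\delta_m\|\Lambda u\|\le\tfrac14\|Wu\|.\tag{5}$$
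Put $A=\tau(I-\bar\lambda F)$ and define the norm
$$[u]=\|W^{-1}Lu\|.$$
We have $L=A+W^2-\tau\bar\lambda\mathcal E$ and $\operatorname{Re}\langle Au,u\rangle\ge0$. Hence $\operatorname{Re}\langle Lu,u\rangle\ge\frac34\|Wu\|^2$ and $\|W^{-1}(L-A)u\|\le\frac54\|Wu\|$. It follows that $L$ and its compression to $E_p$ are invertible, that $\|Wu\|\le\frac43[u]$, and that
$$\|Wu\|\le2[u],\qquad \|W^{-1}Au\|\le3[u],\qquad [u]\le\|W^{-1}Au\|+2\|Wu\|.\tag{6}$$

**Lemma 6.** *For fixed $m,\lambda,h$, the output $x$ of Solve$(f,h)$ is linear in $f$, lies in the queried space, and satisfies $[x-L^{-1}f]\le4^{-h}\|f\|$.*

*Proof.* The first two claims hold by construction. Let $u_j=x_j-L^{-1}f$. Then $\Pi Lu_j=0$, and
$$Qu_{j+1}=Qu_j-(\tau+w^2)^{-1}Lu_j=\frac{\bar\lambda}{1+g}\,Q\widetilde Fu_j.$$
By (5), $\|\widetilde Fu_j\|^2\le\|u_j\|^2+\tau^{-1}\|Wu_j\|^2$. The equation $\Pi Lu_j=0$ gives
$$\|\Pi\widetilde Fu_j\|^2=\|(I+W^2/\tau)\Pi u_j\|^2\ge\|\Pi u_j\|^2+\tau^{-1}\|W\Pi u_j\|^2.$$
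Subtracting, we get $\|Q\widetilde Fu_j\|^2\le(1+g)\|Qu_j\|^2$. Hence $\|Qu_{j+1}\|\le(1+g)^{-1/2}\|Qu_j\|$. Also $\|Qu_0\|=\|QL^{-1}f\|\le2\|f\|/w$ by (6).

The sum of $Lu_j$ over $k\le j<2k$ telescopes, so
$$[x-L^{-1}f]=\frac{\tau+w^2}{kw}\|Qu_k-Qu_{2k}\|\le\frac{4(1+1/g)}k(1+g)^{-k/2}\|f\|\le e^{-2h}\|f\|.$$
The last step uses $\log(1+g)\ge g/(1+g)$. ∎

The next lemma counts smooth approximate eigenvectors over all frequencies at once. Its second bound does not grow with $\tau$.

**Lemma 7.** *Let $0<2\sigma\le p^a$. For each $\lambda\in\Theta_m$, let $Y_\lambda$ be a subspace on which $\|\Lambda u\|\le\sigma\|u\|$. Then $\dim Y_\lambda\le(2\sigma)^{1/a}$. If also $[u]\le K\|u\|$ on each $Y_\lambda$, then*
$$\sum_{\lambda\in\Theta_m}\dim Y_\lambda\lesssim K^2\sigma^{1/a}.$$

*Proof.* Let $r=\lfloor(2\sigma)^{1/a}\rfloor$, and let $\Pi_r$ project onto $E_r$. On $E_r^\perp$ we have $\Lambda\ge2\sigma$, so $\|\Pi_ru\|\ge\|u\|/2$ on $Y_\lambda$. This proves the first claim.

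Under the second hypothesis, $\Pi_rL^{-1}W$ is bounded below by $1/(2K)$ on the subspace $W^{-1}LY_\lambda$. Taking its Hilbert–Schmidt norm and using the coercivity of $L^*$, we get
$$\dim Y_\lambda\le4K^2\sum_{i\le r}\|W(L^*)^{-1}e_i\|^2\le\tfrac{16}3K^2\sum_{i\le r}\operatorname{Re}\langle L^{-1}e_i,e_i\rangle.$$
It remains to show that $\|\sum_\lambda L^{-1}\|\lesssim1$.

Put $N=\tau I+W^2$ and $C=\tau N^{-1/2}\widetilde FN^{-1/2}$, so that $L=N^{1/2}(I-\bar\lambda C)N^{1/2}$. By (5),
$$\tau|\langle\widetilde Fu,v\rangle|\le\tau\|u\|\|v\|+\tfrac14\|Wu\|\|Wv\|.$$
Cauchy–Schwarz and $W\ge I$ then give $\|C\|\le\frac{\tau+1/4}{\tau+1}\le1-\frac3{8\tau}$. With $J=8b\tau$, summing Neumann series over the $J$th roots of unity yields
$$\sum_\lambda L^{-1}=J\,N^{-1/2}(I-C^J)^{-1}N^{-1/2}.$$
This has norm at most $2J/\tau=16b$. ∎

For a level $m$ and $\lambda\in\Theta_m$, define
$$S(v)=\max_{0\le l<\tau}\frac{\|\Lambda A^lv\|}{(l!)^2}.$$

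**Proposition 8.** *The rounds make at most $C_1p$ queries, where $C_1$ depends only on $a$. For every $m\le M$, $\lambda\in\Theta_m$ and $v\in L^2$, there is $x\in D_m$ with*
$$[v-x]\le6\delta_mS(v).\tag{7}$$

*Proof.* We prove (7) by induction on $m$ and then count the queries. For $m=0$, take $x=\Pi v$. Then (7) follows from (6), from $\|A\|\le2$, and from $\|Qv\|\le\delta_0\|\Lambda v\|$.

**Using the Previous Round.** Let $m\ge1$ and $S(v)=1$. Primes refer to level $m-1$ and to a point $\lambda'\in\Theta_{m-1}$ nearest to $\lambda$. In particular, $\delta'=\delta_{m-1}\le\delta_m/600$. We have
$$A'=\alpha I+\frac{\bar\lambda'\lambda}{b}A,\qquad \alpha=\tau'(1-\bar\lambda'\lambda),\qquad|\alpha|\le\tfrac18.\tag{8}$$
For $l\le\ell$ and $r<\tau'$, we have $r+l<\tau$. Expanding $(A')^r$ and using $(r+l)!\le2^{r+l}r!\,l!$ gives
$$\|\Lambda(A')^rA^lv\|\le4^{-r}((r+l)!)^2\le(r!)^2\mu_l,\qquad \mu_l:=4^l(l!)^2.$$
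Thus $S'(A^lv)\le\mu_l$.

By induction, $A^lv=x_l+u_l$ with $x_l\in D_{m-1}$ and $[u_l]'\le6\delta'\mu_l$. From (6), (8) and $W\ge W'$, we obtain
$$\|u_l\|\le12\delta'\mu_l,\qquad\|\Lambda x_l\|\le13\mu_l,\qquad\|W^{-1}Au_l\|\le20b\delta'\mu_l.$$
For $l<\ell$ we have $\widetilde Ax_l-x_{l+1}=u_{l+1}-Au_l-\tau\bar\lambda\mathcal Ex_l$. So (5) gives
$$\|W^{-1}(\widetilde Ax_l-x_{l+1})\|\le22b\,\delta_m\mu_{l+1}.$$
Since $\omega_l=2^l\mu_l$, the norm (2) satisfies $|\mathbf x|^2\le\frac43\cdot13^2+\frac13\cdot22^2\le20^2$.

**Applying the New Queries.** Let $f=x_0+x_1$. Then $Lv-f=u_0+u_1+\delta_m^2\Lambda^2v-\tau\bar\lambda\mathcal Ev$, and so
$$[v-L^{-1}f]\le60\delta'+\tfrac54\delta_m.$$
Write $f=\sum_{h\ge0}f_h$ according to the groups of singular vectors in round $m$. Here $f_0$ corresponds to singular values at most $64\delta'$. Since $|\mathbf x|\le20$, we have $\|f_h\|\le20\cdot2^{h+6}\delta'$.

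For $h\ge1$, linearity in Lemma 6 shows that $D_m$ contains a vector within $4^{-h}\|f_h\|$ of $L^{-1}f_h$ in the norm $[\cdot]$. For $h=0$, the zero vector has this property. Let $x$ be the sum of these vectors. Then
$$[v-x]\le\tfrac54\delta_m+(60+2560)\delta'\le6\delta_m.$$

**Counting the Singular Values.** Fix $m\ge1$ and $\eta\ge2\delta_{m-1}$, and put $\eta_l=2^l\omega_l\eta$. Let $\pi_l$ be the map $\mathbf x\mapsto x_l$. Let $n_l$ be the number of its singular values above $\eta_l$, summed over $\lambda\in\Theta_m$.

Fix $l<\ell$. For each $\lambda$, intersect the right singular subspace of $\pi_l$ for values above $\eta_l$ with the orthogonal complement of that of $\pi_{l+1}$ for values above $\eta_{l+1}$. These intersections have total dimension at least $n_l-n_{l+1}$. On them,
$$\eta_l|\mathbf x|\le\|x_l\|,\qquad\|x_{l+1}\|\le\eta_{l+1}|\mathbf x|.$$
Thus $\pi_l$ is injective there, and $\|\Lambda x_l\|\le(2^l\eta)^{-1}\|x_l\|$. Since $\delta_m\lesssim\eta$, we also have
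$$[x_l]\le(b\delta_m\omega_{l+1}+\eta_{l+1})|\mathbf x|+\|Wx_l\|\lesssim(l+1)^2\|x_l\|.$$
By (5), Lemma 7 applies with $\sigma=(2^l\eta)^{-1}$. It gives
$$n_l-n_{l+1}\lesssim(l+1)^4\,2^{-l/a}\eta^{-1/a}.$$
For $l=\ell$, the first claim of Lemma 7 gives $n_\ell\lesssim\tau2^{-\tau/(2a)}\eta^{-1/a}\lesssim\eta^{-1/a}$. Summing over $l$, we get $n_0+n_1\lesssim\eta^{-1/a}$. Therefore the maps $\pi_0+\pi_1$ have, in total over $\lambda$, $O(\eta^{-1/a})$ singular values above $\eta_0+\eta_1=17\eta$.

**Counting the Queries.** Round $m$ thus calls Solve$(\cdot,h)$ at most $O((2^h\delta_m)^{-1/a})$ times. Each call costs $O(h(1+\tau_m\delta_m^{-2}p^{-2a}))$ queries. Recall that $2+1/a=1/\beta$ and $\delta\ge q^\beta p^{-a}$. Summing over $h$, the cost of the round is at most a constant times
$$\delta_m^{-1/a}+\tau_m\,p^{-2a}\delta_m^{-1/\beta}\le p\,\tau_m^{-\beta/(2a)}+p\,(\tau_m/q)^{1/2}.$$
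Both terms sum over $m$ to $O(p)$, with a constant depending only on $a$. ∎

## Appendix B. Proof of Theorem 2

If $p=0$, then $n\lesssim1$ and the zero map suffices. Otherwise $p\asymp n$ and $\sqrt p\,p^{-a}\le\gamma_p$, so $\delta\lesssim q\varepsilon\gamma_n+q^\beta n^{-a}$. The zero map again suffices if $\delta>1$.

In the remaining case, write $\psi_j=F^j\psi$ and normalize so that $\|\psi_j\|_{H^s}\le1$ for $0\le j<q$. Then $\|\Lambda\psi_j\|\le1$ for these $j$. We show that the error is $O(\delta)$.

**Partitioning Time.** Choose a smooth function $\phi$ with $\phi=0$ on $(-\infty,1]$, $\phi=1$ on $[2,\infty)$, and $|\phi^{(l)}|\le C^{l+1}(l!)^{3/2}$ for all $l$. Such Gevrey cutoffs are standard (Hörmander, 1983, Section 1.3). For $j\in\mathbb Z$, set
$$\phi_m^-(j)=\phi\bigl((j+2)/\tau_m\bigr),\qquad\phi_m^+(j)=\phi_m^-(q-1-j).$$
The *windows* of level $m<M$ are the two functions $\phi_m^\pm-\phi_{m+1}^\pm$. The window of level $M$ is $\phi_M^-+\phi_M^+-1$. Together they sum to the indicator of $\{0,\dots,q-1\}$.

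A window $\chi$ of level $m$ is supported in an interval $\mathcal I$ of at most $4b\tau$ integers, on which $\tau\le t_j\le2b\tau$. With $\nabla\chi(j)=\chi(j)-\chi(j-1)$, it satisfies $|\tau^l\nabla^l\chi|\lesssim C^l(l!)^{3/2}$.

**Approximating One Window.** Let $J=8b\tau$. For $\lambda\in\Theta_m$, put $v_\lambda=J^{-1}\sum_j\chi(j)\bar\lambda^j\psi_j$. Then
$$A^lv_\lambda=J^{-1}\sum_j\tau^l\nabla^l\chi(j)\,\bar\lambda^j\psi_j.$$
For $l<\tau$, this sum involves fewer than $J$ consecutive indices, all in $\{0,\dots,q-1\}$. Parseval's identity gives
$$\sum_\lambda S(v_\lambda)^2\le\sum_{l<\tau}\sum_\lambda\frac{\|\Lambda A^lv_\lambda\|^2}{(l!)^4}\lesssim\sum_l\frac{C^{2l}}{l!}\lesssim1.$$
By Proposition 8, there are $u_\lambda$ with $v_\lambda-u_\lambda\in D$ and $\sum_\lambda[u_\lambda]^2\lesssim\delta_m^2$. Define
$$\zeta(j)=\max\{0,\,1-2\operatorname{dist}(j,\mathcal I)/\tau\},\qquad r_j^\chi=\zeta(j)\sum_\lambda\lambda^ju_\lambda.$$
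Fourier inversion gives $\chi(j)\psi_j=\zeta(j)\sum_\lambda\lambda^jv_\lambda$. Hence $\chi(j)\psi_j-r_j^\chi\in D$. Moreover,
$$\rho_j^\chi:=r_j^\chi-Fr_{j-1}^\chi=\frac{\zeta(j-1)}\tau\sum_\lambda\lambda^jAu_\lambda+\nabla\zeta(j)\sum_\lambda\lambda^ju_\lambda.$$
Using Parseval again, with (6) and $|\nabla\zeta|\le2/\tau$, we obtain
$$\frac1\tau\sum_j\|Wr_j^\chi\|^2+\tau\sum_j\|W^{-1}\rho_j^\chi\|^2\lesssim\delta_m^2.\tag{9}$$

The sequence $r^\chi$ is supported in $\{0,\dots,q-1\}$ at indices with $t_j>\tau/2$. At these indices $\nu_j\lesssim\delta_m^2/\tau$. Within $\{0,\dots,q-1\}$, the sequence $\rho^\chi$ is supported on $O(\tau)$ indices with $t_j\le3b\tau$. At these indices $\nu_j\gtrsim\delta_m^2/\tau$.

**Summing the Windows.** Let $r_j=\sum_\chi r_j^\chi$, $\rho_j=\sum_\chi\rho_j^\chi$ and $y_j=\psi_j-r_j\in D$. Let $x_0=\Gamma_0\psi$ and $x_j=\Gamma_j\widetilde Fx_{j-1}$ be the iterates of the estimator, and put $\xi_j=x_j-y_j\in D$. With all indices in $\{0,\dots,q-1\}$, define
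$$X=\max_j\|\xi_j\|,\qquad Y^2=\sum_j\nu_j\|\Lambda y_j\|^2,\qquad Z^2=\sum_j\nu_j\|\Lambda\xi_j\|^2.$$
We have $\sum_j\nu_j\lesssim\delta^2$ and $\sum_m\delta_m\lesssim\delta$. Apply (9) window by window, using $|\langle\rho^\chi_j,\xi_j\rangle|\le\|W^{-1}\rho^\chi_j\|\|W\xi_j\|$ and the support properties above. This gives
$$Y\lesssim\delta,\qquad\sum_j|\langle\rho_j,\xi_j\rangle|\lesssim\delta(X+Z).\tag{10}$$
Since $\nu_j\ge\delta^2/q$, Cauchy–Schwarz and (4) give
$$\sum_j\|\mathcal Ex_j\|\le\frac{q\varepsilon_1}\delta(Y+Z)\le\frac{Y+Z}4.\tag{11}$$

**Energy Estimate.** Test the normal equation of $\Gamma_j$ against $\xi_j$. With $x_{-1}=\xi_{-1}=0$, and noting that $r_{-1}=0$, we get
$$\|\xi_j\|^2+\nu_j\|\Lambda\xi_j\|^2=\operatorname{Re}\bigl\langle F\xi_{j-1}+\rho_j+\mathcal Ex_{j-1}-\nu_j\Lambda^2y_j,\;\xi_j\bigr\rangle.$$
The term involving $F\xi_{j-1}$ is at most $\frac12\|\xi_{j-1}\|^2+\frac12\|\xi_j\|^2$. Sum up to an index attaining $X$, and separately up to $q-1$. By (10) and (11), each of $X^2/2$ and $Z^2$ is at most $O(\delta)(X+Z)+XZ/4$. Hence $X+Z\lesssim\delta$.

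Finally,
$$\widehat G\psi-F^q\psi=F(\xi_{q-1}-r_{q-1})+\mathcal Ex_{q-1}.$$
Since $t_{q-1}=1$, only level $0$ contributes to $r_{q-1}$, so $\|r_{q-1}\|\lesssim\delta$ by (9). The last term is $O(\delta)$ by (11). ∎

## Appendix C. Proof of Theorem 3

Let $E=E_{4n}$ and fix a unitary $U_0$ on $E^\perp$. We always answer the $E^\perp$ component of a query using $U_0$, so only its component in $E$ matters.

For a given learner, we construct one sequence of answers, two operators $U_\pm\in SU(E)$, and a unit vector $\psi\in E$. The answers preserve inner products and are within $\varepsilon/2$ of the exact answers for both $U_\pm\oplus U_0$. The learner returns the same map for both operators. Its error on one of them is therefore at least $\Phi/2$, where
$$\Phi=\frac{\|U_+^q\psi-U_-^q\psi\|}{\max_\pm\max_{0\le j<q}\|U_\pm^j\psi\|_{H^s}}.$$
It suffices to obtain the two terms of the lower bound separately, and then to realize the operators by Hamiltonians.

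**The Solver Term.** Answer by the identity on $E$. Let $\theta=\min\{\varepsilon/2,1/q\}$ and $\psi=e_1$. Let $U_\pm$ multiply $e_1$ by $e^{\pm\mathrm i\theta}$, multiply $e_2$ by $e^{\mp\mathrm i\theta}$, and fix the other modes. Then $\Phi=2\sin(q\theta)\gtrsim\min\{1,q\varepsilon\}$.

**Bounded $q$.** Suppose that $q^\beta<36$. Answer by the identity, and then choose orthonormal $\psi,\psi'\in E$ orthogonal to all queries. Use the previous construction on this pair with $\theta=1/q$. The answers are exact, and $\Phi\ge2\sin(1)(4n)^{-a}\gtrsim q^\beta n^{-a}$. From now on, assume that $q^\beta\ge36$.

**Specifying the Solver.** Put
$$N=\lceil nq^{-1/(2a+1)}\rceil\le n,\qquad\eta=q^{-1/2},\qquad c=\sqrt{1-\eta^2}.$$
Let $\mathcal K=E\ominus E_N$, and let $u_i=e_{N+i}$ for $i\le N$. We answer according to an isometry $U$ that is defined as the queries arrive. Initially,
$$Ue_i=c\,e_i+\eta u_i\qquad(i\le N).$$

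Given a query, project it onto $\mathcal K$ and orthogonalize against the earlier vectors $x_1,\dots,x_{t-1}$. If the result is nonzero, normalize it to get $x_t$. Choose a unit vector $y_t\in\mathcal K$ orthogonal to
$$u_1,\dots,u_N,\qquad x_1,\dots,x_t,\qquad y_1,\dots,y_{t-1},$$
and set $Ux_t=y_t$. This is possible because $\dim\mathcal K\ge3n$. The answer is now determined by linearity.

**A Trace Identity.** After the last query, let $B=\sum_ty_t\otimes x_t$, acting on $\mathcal K$. The vector $By_t$ lies in the span of the $y_{t'}$ with $t'>t$, so $B$ is nilpotent. For $|\lambda|=1$, put $R=(\lambda-B)^{-1}$. Since $RB=\lambda R-I$,
$$R(I-BB^*)R^*=\lambda R+\bar\lambda R^*-I.$$
All eigenvalues of $\lambda R$ equal $1$, so the right side has trace $\dim\mathcal K$. Also $I-BB^*\ge\sum_iu_i\otimes u_i$. Hence
$$\sum_{i\le N}\|(\lambda-B)^{-1}u_i\|^2\le4n.$$
Apply this with $\lambda_\pm=e^{\pm\mathrm i/q}$. There is a single index $i\le N$ such that, for both signs,
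$$\|(\lambda_\pm-B)^{-1}u_i\|^2\le8n/N\le8q^{1-2\beta}.$$

**Constructing Two Completions.** For $\lambda=\lambda_\pm$, define
$$\alpha=\frac{1-\lambda c}\eta,\qquad h=\alpha(\lambda-B)^{-1}u_i,\qquad v=e_i+h.$$
Since $|1-\lambda c|\le2/q$, we have $|\alpha|\le2q^{-1/2}$ and $\|h\|\le6q^{-\beta}\le1/6$. From $\lambda h=Bh+\alpha u_i$, we get, for all $t$ and all $i'\le N$,
$$\langle\lambda v,Ux_t\rangle=\langle Bh,y_t\rangle=\langle v,x_t\rangle,\qquad\langle\lambda v,Ue_{i'}\rangle=(\lambda c+\eta\alpha)\mathbf 1[i=i']=\langle v,e_{i'}\rangle.$$
Thus the assignment $v\mapsto\lambda v$ extends $U$ isometrically. The extended domain has dimension at most $2n+1<4n$. We can therefore extend further to a unitary $U_\pm$ on $E$ with determinant $1$. Both operators reproduce all answers exactly.

**Establishing the Lower Bound.** Take $\psi=e_i=v-h$. For every $j$,
$$U_\pm^j\psi-\lambda_\pm^j\psi=\lambda_\pm^jh-U_\pm^jh.$$
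The right side lies in $E$ and has norm at most $2\|h\|$. Consequently,
$$\|U_\pm^j\psi\|_{H^s}\le N^a+2(4n)^a\|h\|,\qquad\|U_+^q\psi-U_-^q\psi\|\ge2\sin(1)-\tfrac23\ge1.\tag{12}$$
The first quantity is $O(1+n^aq^{-\beta})$. Therefore $\Phi\gtrsim\min\{1,q^\beta n^{-a}\}$.

**Defining the Hamiltonians.** For $\mathcal F_{\rm stat}$, take $U_0=e^{\mathrm iT\kappa\Delta}|_{E^\perp}$. Write $U_\pm=e^{-\mathrm iTH_\pm}$ with $H_\pm$ self-adjoint on $E$. Let $V$ equal $H_\pm+\kappa\Delta$ on $E$ and $0$ on $E^\perp$. The propagator is exactly $U_\pm\oplus U_0$.

For $\mathcal F_{\rm per}$, take $U_0=I$ and apply Lemma 9 below. Sufficiently close approximations keep the answers within $\varepsilon$ and change $\Phi$ arbitrarily little. This completes the proof. ∎

**Lemma 9.** *Let $\mathcal B$ be the Banach algebra of operators bounded on both $L^2$ and $H^s$, with the larger of the two operator norms. For every $U\in SU(E)$, the operator $U\oplus I$ lies in the closure of $\mathcal F_{\rm per}$ in $\mathcal B$.*

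*Proof.* Let $K=-\Delta/(4\pi^2)$. The group $e^{\mathrm itK}$ is isometric on both spaces, and $e^{2\pi\mathrm iK}=I$. Consider the propagators of $K+V(t,x)$ over intervals $[0,2\pi r]$, $r\in\mathbb N$, where $V$ is real, smooth, and zero near the two end times. After rescaling time, each belongs to $\mathcal F_{\rm per}$. Their closure $\mathcal G$ in $\mathcal B$ is a semigroup of unitaries. Define
$$\mathfrak g=\{X\in\mathcal B:e^{tX}\in\mathcal G\text{ for all }t\in\mathbb R\}.$$
By the Lie product and commutator formulas, $\mathfrak g$ is a closed real Lie algebra of skew-adjoint operators.

Put $\widehat V=\int_0^{2\pi}e^{\mathrm itK}V(t)e^{-\mathrm itK}\,dt$, as a strong integral. By the Dyson series, the propagator of $K+\theta V$ over $[0,2\pi]$ is $I-\mathrm i\theta\widehat V+O(\theta^2)$ in $\mathcal B$. Taking $\theta=t/r$ and $r$th powers, with $r\to\infty$, shows that $-\mathrm i\widehat V\in\mathfrak g$. Since $\mathfrak g$ is closed, a cutoff in time removes the condition at the end times. Thus $\mathfrak g_{\mathbb C}=\mathfrak g+\mathrm i\mathfrak g$ contains $\widehat V$ for every complex smooth $V$.

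For $k\ne l$ in $\mathbb Z^d$, choose $V=(2\pi)^{-1}e^{-\mathrm i(|k|_2^2-|l|_2^2)t}\varphi_{k-l}$. This gives
$$S_{kl}:=\sum_{l':\,(l'-l)\cdot(k-l)=0}\varphi_{l'+k-l}\otimes\varphi_{l'}\in\mathfrak g_{\mathbb C}.$$

Suppose first that $k$ and $l$ differ in every coordinate. Let $k^{(i)}$ be $l$ with its $i$th coordinate replaced by $k_i$. The commutator $Z_i=[S_{k^{(i)}l},S_{lk^{(i)}}]$ is diagonal. It equals $1$ on modes whose $i$th coordinate is $k_i$, equals $-1$ on modes whose $i$th coordinate is $l_i$, and vanishes on the rest.

Commuting with $Z_i$ therefore multiplies each term of $S_{kl}$ by an integer in $[-2,2]$. This integer is $2$ exactly when $l_i'=l_i$. A polynomial in $[Z_i,\cdot\,]$ selects those terms. Doing this for every $i$ leaves $\varphi_k\otimes\varphi_l\in\mathfrak g_{\mathbb C}$.

For arbitrary $k\ne l$, choose $k'$ differing from both in every coordinate and use $\varphi_k\otimes\varphi_l=[\varphi_k\otimes\varphi_{k'},\varphi_{k'}\otimes\varphi_l]$. These operators generate all traceless operators on $E$. The skew-adjoint ones lie in $\mathfrak g$, and their exponentials exhaust $SU(E)\oplus I$. ∎

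## Appendix D. Proof of Theorem 4

**Upper Bound.** Query $e_1,\dots,e_n$. In this proof, $\Pi$ projects onto $E_n$ and $Q=I-\Pi$. Choose a unitary $F'$ that is within $\varepsilon$ of every answer; one exists because $F$ qualifies. If the solver preserves inner products, take $F'e_i=\mathrm P(e_i)$ for $i\le n$. Return $(F'\Pi)^q$.

Let $\psi_j=F^j\psi$ satisfy $\|\psi_j\|_{H^s}\le1$ for $0\le j<q$, and put $K=(F-F')\Pi$. Cauchy–Schwarz gives $\|K\psi_j\|\le2\varepsilon\gamma_n$ and $\|K\|\le2\varepsilon\sqrt n$. Telescoping gives
$$F^q\psi-(F'\Pi)^q\psi=\xi_q+\sum_{j<q}(F'\Pi)^{q-1-j}K\psi_j,$$
where $\xi_0=0$ and $\xi_{j+1}=F'\Pi\xi_j+FQ\psi_j$. The sum has norm at most $2q\varepsilon\gamma_n$.

Since $F\Pi\xi_j\perp FQ\psi_j$ and $\sqrt n\,n^{-a}\le\gamma_n$,
$$\|\xi_{j+1}\|^2\le\|\xi_j\|^2+n^{-2a}+4\varepsilon\gamma_n\|\xi_j\|.$$
Summing over $j$ gives $\max_{j\le q}\|\xi_j\|\le q^{1/2}n^{-a}+4q\varepsilon\gamma_n$.

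**Lower Bound.** The solver term, the case $q^\beta<36$, and the realization by Hamiltonians are as in Appendix C. In the remaining case, take $N=1$ in that construction.

The queries are now known in advance. We may therefore choose the unit vector $u_1\in\mathcal K$ orthogonal to all of them and set $y_t=x_t$. Then $U$ is still an isometry, and $Bu_1=0$. The vector $h=\bar\lambda\alpha u_1$ solves $\lambda h=Bh+\alpha u_1$ and satisfies $\|h\|\le2q^{-1/2}\le1/6$. The construction of $U_\pm$ and the bounds (12) apply unchanged. They give
$$\Phi\gtrsim\frac1{1+n^aq^{-1/2}}\gtrsim\min\{1,\,q^{1/2}n^{-a}\}.\qquad∎$$
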